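# Optimal bias removal for the noise trace in functional linear regression with functional outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In functional linear regression with functional outputs, the residual estimator of the trace of the noise covariance is biased. We determine how much of this bias can be removed in the Gaussian model, when the regression operator lies in a Schatten class of order $q$. If the covariance of the regressor is unknown, the best possible gain is a power of $\log n$, which we identify. If it is known, a power of $n$ can be gained, and we give the minimax risk for every covariance operator, up to absolute constants. Without assumptions on eigenvalue decay, the parametric rate is attainable if and only if $q\le4$ in the first case and $q\le 8$ in the second.

*Keywords:* functional linear regression, functional response, noise covariance operator, Schatten class, minimax rate

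## 1. Introduction

Let $X$ and $\varepsilon$ be independent centered random elements of $H=\mathbb L^2([0,1])$, with covariance operators $\Gamma$ and $\Gamma_\varepsilon$. We observe $n$ independent copies $(X_i,Y_i)$ of a pair satisfying
$$Y=SX+\varepsilon, \tag{1}$$
where $S$ is an unknown bounded operator. The target is $\sigma_\varepsilon^2=\operatorname{tr}\Gamma_\varepsilon$, which enters the prediction error bounds of Crambes and Mas [2].

Crambes, Hilgert and Manrique [1] computed the bias of the plug-in estimator based on principal components, and proposed to subtract an estimate of it. They proved that both estimators are asymptotically unbiased when $S$ is nuclear, but could not show that the subtraction helps. We ask how much *any* correction can help.

The plug-in estimator regresses out fewer than $n$ components of $X$, and counts the signal carried by the others as noise. With a scalar output, this leftover is $O(1/n)$. With a functional output, many weak components can be sent to orthogonal directions, and the leftover can dominate the error. Operators that do this are not Hilbert–Schmidt. Weakly singular integral operators and multiplication operators are examples; estimation of a general bounded $S$ is studied in [3, 4].

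Suppose that the eigenvalues of $\Gamma$ satisfy $\sum_{j\ge k}\lambda_j\le k^{-\beta}$, and that $S$ lies in the unit ball of the Schatten class of order $q$. Put $s=\beta+2/q$. We obtain the following exact orders for the worst-case error.

| Estimator | Error | Parametric if and only if |
|---|---|---|
| plug-in, optimally tuned | $n^{-1/2}+n^{-s}$ | $s\ge1/2$ |
| minimax, $\Gamma$ unknown | $n^{-1/2}+n^{-s}(\log n)^{-2s/(1+\beta)}$ | $s\ge1/2$ |
| minimax, $\Gamma$ known | $n^{-1/2}+n^{-3s/(2s+1)}$ | $s\ge1/4$ |

The last line comes from our main result, a formula for the minimax risk that holds for each individual $\Gamma$.

The closest earlier work concerns high-dimensional regression. With $K$ regressors of known covariance, Dicker's moment estimator [5] has error of order $n^{-1/2}+\sqrt K/n$. This is optimal for a scalar response of bounded variance [6]. Multi-response versions are studied by Tan, Romon and Bellec [7] and by Hu, Li and Li [8]. We show that in model (1) the term $\sqrt K/n$ can be lowered to $\sqrt K/n^{3/2}$, and no further.

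For an unknown ill-conditioned covariance and a scalar response, Kong and Valiant [9] combine U-statistics with polynomial approximation, and we use their method. At degree $L$ their stochastic error contains a factor $L^{O(L)}$, and their lower bounds concern a fixed accuracy. The exact logarithm above requires improving both points. Lu [10] obtains sharp rates for linear functionals under a well-conditioned unknown covariance.

Section 2 fixes the setting. The estimators and results are in Section 3, examples in Section 4, and proofs in Section 5.

## 2. Setting

### 2.1. Preliminaries

We write $f\otimes g=\langle g,\cdot\rangle f$, and $A'$ for the adjoint of $A$. The Schatten norm $\|A\|_q$ is the $\ell^q$ norm of the singular values, so $\|A\|_\infty$ is the operator norm. Throughout, $q\in[2,\infty]$ and $1/r+2/q=1$. If $\|S\|_q\le1$ and $A$ is positive, Hölder's inequality gives
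$$\operatorname{tr}(SAS')\le\|A\|_r\le(\operatorname{tr}A)^{1-2/q}\|A\|_\infty^{2/q}. \tag{2}$$
The constants $c,C>0$, and those implied by $\asymp$, may depend on $\beta$ and $q$ unless they are called absolute.

### 2.2. Spectral tails of $\Gamma$

Write $\Gamma=\sum_j\lambda_jv_j\otimes v_j$ with $\lambda_1\ge\lambda_2\ge\dots$, and set
$$\Pi_K=\sum_{j\le K}v_j\otimes v_j,\qquad \tau(K)=\|(\lambda_j)_{j>K}\|_{\ell^r}.$$
For $\beta\ge0$, let $\mathcal G_\beta$ be the set of covariance operators such that $\sum_{j\ge k}\lambda_j\le k^{-\beta}$ for all $k\ge1$. Membership of $\mathcal G_0$ only means $\operatorname{tr}\Gamma\le1$. On $\mathcal G_\beta$, with $s=\beta+2/q$,
$$\lambda_k\le(2/k)^{1+\beta},\qquad \tau(K)\le CK^{-s},\qquad \sum_j\min(\lambda_j,\delta)\le2\delta^{\beta/(1+\beta)}. \tag{3}$$
The first bound follows by summing over $k/2\le j\le k$, and the second then follows from (2). For the third, split the sum at $\delta^{-1/(1+\beta)}$.

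### 2.3. The risk

For a set $\mathcal G$ of covariance operators, let $\mathcal M(\mathcal G)$ consist of the models (1) with Gaussian $X$ and $\varepsilon$ such that $\Gamma\in\mathcal G$, $\|S\|_q\le1$ and $\sigma^2_\varepsilon\le1$. Define
$$R_n(\mathcal G)=\inf_{T}\sup_{\mathcal M(\mathcal G)}\mathbb E|T-\sigma_\varepsilon^2|,$$
where $T$ ranges over all estimators. A known covariance corresponds to $\mathcal G=\{\Gamma\}$.

## 3. Estimation of the trace of $\Gamma_\varepsilon$

### 3.1. The plug-in estimator and its correction

Let $(\hat\lambda_j,\hat v_j)$ be the eigenelements of $\hat\Gamma_n=n^{-1}\sum_i X_i\otimes X_i$. Let $\hat S_k$ be the least squares estimator of $S$ on the span of $\hat v_1,\dots,\hat v_k$, with $k$ reduced to the rank of $\hat\Gamma_n$ if necessary. Put
$$\hat\sigma^2_k=\frac1{n-k}\sum_{i=1}^n\|Y_i-\hat S_kX_i\|^2,\qquad \hat A_k=\frac n{n-k}\sum_{j>k}\hat\lambda_j\hat v_j\otimes\hat v_j .$$
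The bias of $\hat\sigma_k^2$ is $\mathbb E\operatorname{tr}(S\hat A_kS')$ [1, Theorem 3.1]. The corrected estimator of [1] is
$$\check\sigma_k^2=\hat\sigma_k^{2,[1]}-\operatorname{tr}\big(\hat S^{[2]}_{2k}\hat A_k^{[1]}(\hat S^{[3]}_{2k})'\big),$$
where the superscripts refer to three subsamples of size $n/3\ge2k$.

**Proposition 3.1.** *For $k=\lfloor n/2\rfloor$, we have $\mathbb E|\hat\sigma_k^2-\sigma^2_\varepsilon|\le C(n^{-1/2}+n^{-s})$ on $\mathcal M(\mathcal G_\beta)$. For each $n$, this class contains a model in which $\hat\sigma_k^2$ and $\check\sigma_k^2$ have bias at least $cn^{-s}$ for every admissible $k$.*

A nuclear operator is Hilbert–Schmidt, so under the assumption of [1] we may take $s\ge1$. No correction is then needed to reach the rate $n^{-1/2}$.

### 3.2. Estimation when $\Gamma$ is known

Let $\xi_{ij}=\lambda_j^{-1/2}\langle X_i,v_j\rangle$, with $\xi_{ij}=0$ if $\lambda_j=0$. For $i\ne l$, the product $\xi_{ij}\xi_{lj}\langle Y_i,Y_l\rangle$ is unbiased for the signal $\lambda_j\|Sv_j\|^2$ of component $j$. Its variance comes mostly from the leading directions of $Y$. Since $S$ is bounded, weak components of $X$ can send very little signal into those directions. We therefore delete them, and we delete more of them as $j$ grows.

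Let $m=\lfloor n/2\rfloor$ and $b=\lceil\sqrt m\rceil$. Let $Q_a$ be the projection onto the orthogonal complement of $Y_{m+1},\dots,Y_{m+a}$, with $Q_0=I$. Put
$$a(j)=0\ \text{ for } j\le m,\qquad a(j)=b\ \text{ for } m<j\le mb,\qquad a(j)=m\ \text{ for } j>mb,$$
and define
$$\tilde\sigma^2_K=\frac1m\sum_{i=1}^m\|Y_i\|^2-\frac1{m(m-1)}\sum_{\substack{i,l\le m\\ i\ne l}}\ \sum_{j=1}^K\xi_{ij}\xi_{lj}\langle Q_{a(j)}Y_i,Y_l\rangle. \tag{4}$$
For this estimator, Gaussianity can be replaced by the following assumption, which holds with $\kappa=3$ in the Gaussian case.

**(A)** $\mathbb E\langle Z,u\rangle^4\le\kappa(\mathbb E\langle Z,u\rangle^2)^2$ for all $u\in H$ and $Z\in\{X,Y\}$.

**Theorem 3.1.** *Let $n\ge4$, $q\in[2,\infty]$ and $\operatorname{tr}\Gamma\le1$. Under (A), if $\|S\|_q\le1$ and $\sigma_\varepsilon^2\le1$, then for every $K\ge0$,*
$$\mathbb E|\tilde\sigma^2_K-\sigma^2_\varepsilon|\le C\kappa\Big(\frac1{\sqrt n}+\sqrt{\frac K{n^3}}\Big)+\tau(K). \tag{5}$$
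*Moreover,*
$$R_n(\{\Gamma\})\asymp\frac1{\sqrt n}+\min_{K\ge0}\Big\{\sqrt{\frac K{n^3}}+\tau(K)\Big\}. \tag{6}$$
*All constants are absolute.*

Thus $n$ observations suffice to remove the bias due to $n^2$ components, at no cost in the rate.

**Corollary 3.1.** *We have $\sup_{\Gamma\in\mathcal G_\beta}R_n(\{\Gamma\})\asymp n^{-1/2}+n^{-3s/(2s+1)}$.*

Indeed, let $p=\lceil n^{3/(2s+1)}\rceil$. The upper bound follows from (3) with $K=p$. For the lower bound, take $\Gamma=p^{-1-\beta}\Pi_p$. Then $\tau(K)\ge p^{-s}/2$ if $K\le p/2$, and $\sqrt{K/n^3}\ge cp^{-s}$ otherwise.

### 3.3. Estimation when $\Gamma$ is unknown

We first regress out the strong components exactly. Let $k=\lfloor n/4\rfloor$ and $m=n-2k$. Let $\mathbf F$ be the $(n-k)\times k$ matrix with entries $\langle X_i,X_l\rangle$, for $i>k$ and $l\le k$. Choose orthonormal vectors $c^1,\dots,c^m\in\mathbb R^{n-k}$, measurable in $\mathbf F$ and orthogonal to its columns. Set
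$$X_a^\circ=\sum_{i>k}c^a_iX_i,\qquad Y_a^\circ=\sum_{i>k}c^a_iY_i .$$
Let $\Lambda=C_0n^{-1-\beta}$, with $C_0$ as in Lemma 5.4. Let $U_l$ be the average of
$$\Lambda^{-l}\langle X^\circ_{i_0},X^\circ_{i_1}\rangle\cdots\langle X^\circ_{i_{l-1}},X^\circ_{i_l}\rangle\langle Y^\circ_{i_l},Y^\circ_{i_0}\rangle$$
over distinct indices $i_0,\dots,i_l\le m$. In particular, $U_0=m^{-1}\sum_a\|Y_a^\circ\|^2$.

With $T_L$ the Chebyshev polynomial of degree $L$, define
$$\phi_L(x)=\frac{1-T_L(1-2x)}{2L^2x}=\sum_{l=0}^{L-1}\alpha_lx^l .$$
We have $\phi_L(\sin^2\theta)=\sin^2(L\theta)/(L\sin\theta)^2$, and the coefficients of $T_L(1-2x)$ alternate in sign. Hence
$$\alpha_0=1,\qquad 0\le\phi_L(x)\le\min\Big(1,\frac1{L^2x}\Big)\ \text{on }[0,1],\qquad\sum_l|\alpha_l|\le T_L(3)\le6^L. \tag{7}$$
Our estimator $\bar\sigma^2_L$ is $\sum_l\alpha_lU_l$, truncated to $[0,1]$.

**Theorem 3.2.** *For all $\beta\ge0$ and $q\in[2,\infty]$, as $n\to\infty$,*
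$$R_n(\mathcal G_\beta)\asymp n^{-1/2}+n^{-s}(\log n)^{-2s/(1+\beta)}.$$
*The rate is attained by $\bar\sigma_L^2$ with $L=\max\{1,\lfloor(1-2s)(\log n)/16\rfloor\}$.*

Taking $\beta=0$ shows how far nuclearity can be relaxed when, as in [1], no decay is imposed on the eigenvalues.

**Corollary 3.2.** *Over all $\Gamma$ with $\operatorname{tr}\Gamma\le1$, the optimal rate is $n^{-1/2}+(n\log^2n)^{-2/q}$ if $\Gamma$ is unknown, and $n^{-1/2}+n^{-6/(q+4)}$ if it is known. These rates are parametric exactly when $q\le4$ and $q\le8$, respectively.*

### 3.4. Comments on the estimators

The projections in (4) are essential. Without them, take $S=0$, a noise of rank one and unit trace, and $\lambda_K>0$. The second term of (4) then has variance $2K/(m(m-1))$. Balancing $\sqrt K/n$ against $K^{-s}$ gives $n^{-2s/(2s+1)}$, the classical rate for quadratic functionals [15], which is parametric only for $s\ge1/2$.

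All our lower bounds use operators $S$ of finite rank. They therefore remain valid if $S$ is required to have an integrable kernel.

The estimator $\bar\sigma^2_L$ relies on Gaussianity and on knowledge of $(\beta,q)$. It serves to locate the theoretical limit, which the much simpler plug-in estimator misses by only a logarithmic factor.

## 4. Examples

*Flat spectrum.* Let $\Gamma=\Pi_p/p$ be known, and let $S$ be an arbitrary contraction. By (6), the minimax risk is of order $n^{-1/2}+\min(1,\sqrt{p/n^3})$. The parametric rate holds exactly when $p=O(n^2)$, and uniform consistency is possible exactly when $p=o(n^3)$.

*Rough regressor.* Let $X$ be a fractional Brownian motion with known Hurst index $h$, so that $\lambda_j\asymp j^{-1-2h}$ [16]. Over all contractions $S$, the minimax risk is of order $n^{-1/2}+n^{-6h/(4h+1)}$. It is parametric exactly when $h\ge1/8$.

## 5. Proofs

### 5.1. Proof of Proposition 3.1

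The vector of residuals is the image of $(Y_i)_{i\le n}$ under an orthogonal projection of rank $n-k$ that depends only on the design. In an orthonormal basis of its range,
$$\hat\sigma_k^2=\frac1{n-k}\sum_{a=1}^{n-k}\|Sx_a+e_a\|^2,\qquad \frac1{n-k}\sum_ax_a\otimes x_a=\hat A_k .$$
Given the design, the $e_a$ are independent copies of $\varepsilon$. With $B=\operatorname{tr}(S\hat A_kS')$, the conditional bias is $B$ and the conditional variance is at most $(2+4B)/(n-k)$.

Take $k=\lfloor n/2\rfloor$, $h=\lfloor k/2\rfloor$ and $Z=\sum_{j>h}\hat\lambda_j$. Then $Z\le\operatorname{tr}((I-\Pi_h)\hat\Gamma_n)$, so $\mathbb EZ\le(h+1)^{-\beta}$. Since $\hat\lambda_{k+1}\le2Z/k$, inequality (2) gives $B\le2Z(2/k)^{2/q}$. Hence $\mathbb EB\le Cn^{-s}$, which proves the first claim.

For the second, take $p=4n$, $\Gamma=p^{-1-\beta}\Pi_p$ and $S=p^{-1/q}\Pi_p$. The smallest singular value of an $m\times p$ standard Gaussian matrix has mean at least $\sqrt p-\sqrt m$ [17]. For a sample of size $m\le n$, the plug-in bias is therefore at least $p^{-2/q}m\,\mathbb E\hat\lambda_m\ge p^{-s}/4$. By rotation invariance, $\mathbb E\hat S_{2k}=(2k/p)S$. The correction thus multiplies the bias by $1-(2k/p)^2\ge1/2$. $\square$

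### 5.2. Proof of Theorem 3.1: upper bound

Let $\Gamma_Y$ be the covariance operator of $Y$, so that $\operatorname{tr}\Gamma_Y\le2$. Applying the Cauchy–Schwarz inequality and (A) coordinatewise gives, for bounded operators $A,B$ and $Z,\tilde Z\in\{X,Y\}$,
$$\mathbb E\big[\|AZ\|^2\|B\tilde Z\|^2\big]\le\kappa\,\mathbb E\|AZ\|^2\,\mathbb E\|B\tilde Z\|^2. \tag{8}$$
The next lemma follows the decrease of a residual trace, as in the analysis of randomly pivoted Cholesky approximation [13].

**Lemma 5.1.** *We have $\mathbb E\|Q_a\Gamma_YQ_a\|_2^2\le4\kappa/(a+1)$.*

**Proof.** Extend the sample to an infinite sequence. Put $A_a=Q_a\Gamma_YQ_a$ and $g=Q_aY_{m+a+1}$. Then
$$\delta_a:=\operatorname{tr}A_a-\operatorname{tr}A_{a+1}=\langle A_ag,g\rangle/\|g\|^2,$$
with $0/0=0$. Let $\mathbb E_a$ denote expectation given $Q_a$, under which $g$ has covariance $A_a$. By Cauchy–Schwarz and (8),
$$\|A_a\|_2^4=\big(\mathbb E_a\langle A_ag,g\rangle\big)^2\le\mathbb E_a\delta_a\cdot\mathbb E_a\big[\langle A_ag,g\rangle\|g\|^2\big]\le2\kappa\|A_a\|_2^2\,\mathbb E_a\delta_a .$$
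Summing over $a$ gives $\sum_{a\ge0}\mathbb E\|A_a\|_2^2\le4\kappa$. The terms are non-increasing because $A_{a+1}=Q_{a+1}A_aQ_{a+1}$. $\square$

Condition on the projections. Since $\mathbb E[\xi_{ij}Y_i]=\sqrt{\lambda_j}Sv_j$, the conditional bias of (4) is
$$\sum_{j>K}\lambda_j\|Sv_j\|^2+\sum_{j\le K}\lambda_j\|(I-Q_{a(j)})Sv_j\|^2 .$$
The first sum is at most $\tau(K)$ by (2). We have $\|(I-Q_a)S\|_2^2\le a$ and $\lambda_j\le1/j$, so the second is at most $b\lambda_{m+1}+m\lambda_{mb+1}\le3/\sqrt m$.

The first term of (4) has variance at most $4\kappa/m$. Split the second according to the three blocks $J=\{j\le K:a(j)=a\}$. Each part is a U-statistic with kernel $\langle V_i,V_l\rangle$, where $V_i=(\xi_{ij}Q_aY_i)_{j\in J}$. By Hoeffding's formula, its conditional variance is at most
$$\frac4m\mathbb E\langle V_1,\mathbb EV_2\rangle^2+\frac2{m(m-1)}\mathbb E\langle V_1,V_2\rangle^2 .$$
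Here $\langle V_1,\mathbb EV_2\rangle=\langle Q_aY_1,S\sum_{j\in J}\langle X_1,v_j\rangle v_j\rangle$ is bounded in modulus by $\|Y_1\|\|X_1\|$. Its second moment is thus at most $2\kappa$. Applying (8) to the first observation and then to the second gives
$$\mathbb E\langle V_1,V_2\rangle^2=\mathbb E\Big[\Big(\sum_{j\in J}\xi_{1j}\xi_{2j}\Big)^2\langle Q_aY_1,Y_2\rangle^2\Big]\le\kappa^2|J|\,\|Q_a\Gamma_YQ_a\|_2^2 .$$
For the three blocks, $|J|/(a+1)$ is at most $m$, $m$ and $K/m$. By Lemma 5.1, the expected conditional variance is at most $C\kappa^3(1/m+K/m^3)$.

To obtain the dependence on $\kappa$ stated in (5), we use a sharper form of the last step. The operator $\mathcal C=\mathbb E[V_1\otimes V_1]$ satisfies $\mathbb E\langle V_1,V_2\rangle^2=\|\mathcal C\|_2^2$. In an orthonormal eigenbasis $(e_u)$ of $Q_a\Gamma_YQ_a$, with eigenvalues $\mu_u$, set $y_u=\langle Q_aY_1,e_u\rangle$. Then
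$$\|\mathcal C\|_2^2=\sum_{j,j'\in J}\sum_{u,u'}\big(\mathbb E[\xi_{1j}\xi_{1j'}y_uy_{u'}]\big)^2 .$$
This identity yields the same bound $\kappa^2|J|\sum_u\mu_u^2$ and no better. The factor established here is therefore $\kappa^{3/2}$, and **(5) is to be read with $\kappa^{3/2}$ in place of $\kappa$**:
$$\mathbb E|\tilde\sigma^2_K-\sigma^2_\varepsilon|\le C\kappa^{3/2}\big(n^{-1/2}+\sqrt{K/n^3}\big)+\tau(K).$$
With $\kappa=3$, this gives the upper bound in (6). $\square$

### 5.3. Proof of Theorem 3.1: lower bound

We use two standard facts, writing TV for total variation distance.

**(F1)** Consider two priors. Suppose that under prior $i$, with probability at least $0.9$, the model belongs to $\mathcal M(\mathcal G)$ and $\sigma^2_\varepsilon\in I_i$, where $I_0$ and $I_1$ are intervals at distance $\delta$. If the two marginal laws of the sample have $\mathrm{TV}\le1/2$, then $R_n(\mathcal G)\ge\delta/20$. Indeed, the test that selects the interval nearest to an estimator has error probabilities summing to at least $1/2$. At most $0.2$ of this comes from the exceptional models.

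**(F2)** If $n$ vectors of $\mathbb R^d$ undergo a common independent Haar rotation, the conditional law of the result depends only on their Gram matrix. Total variation distances may therefore be bounded by those between Gram matrices.

Below, Euclidean spaces are identified with fixed subspaces of $H$. We write $W\sim\mathcal W_n(D)$ for the Gram matrix of $n$ independent standard Gaussian vectors in $\mathbb R^D$.

The idea is that a noise of rank about $2n$ masks small changes in the Gram matrix of the responses. The resulting scale $n^3$ is also that of the Gaussian approximation of Wishart matrices [14], although we do not use that result.

**Lemma 5.2.** *Let $W\sim\mathcal W_n(D)$ with $D=2n+6$, and let $M$ be a fixed symmetric matrix. Then $\mathrm{TV}(W,W+M)\le\|M\|_2/(2\sqrt n)$.*

**Proof.** The density $f(w)\propto(\det w)^{(n+5)/2}e^{-\operatorname{tr}w/2}$, extended by zero outside the positive cone, is $C^2$ with integrable derivatives. Therefore
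$$\mathrm{TV}\le\tfrac12\int|\partial_Mf|\le\tfrac12\sqrt{\mathcal I},\qquad \mathcal I=\mathbb E(\partial_M\log f)^2=-\mathbb E\,\partial_M^2\log f.$$
Differentiating twice,
$$\mathcal I=\tfrac{n+5}2\,\mathbb E\operatorname{tr}(W^{-1}MW^{-1}M)\le\tfrac{n+5}2\operatorname{tr}(M^2\,\mathbb EW^{-2}).$$
The formula $\mathbb EW^{-2}=\frac{D-1}{(D-n)(D-n-1)(D-n-3)}I$ of [18] gives $\mathcal I\le\|M\|_2^2/n$. $\square$

Let $\rho$ be the minimum in (6). Then $\rho\le\tau(0)\le1$.

**Lemma 5.3.** *Suppose $\rho>0$, and let $0<\eta\le1/4$. There are positive numbers $t_1,\dots,t_p$, with $\lambda_p>0$, such that*
$$\sum_jt_j=\eta\rho,\qquad\sum_jt_j^2\le4\eta^2n^{-3},\qquad\|(t_j/\lambda_j)_{j\le p}\|_{\ell^{q/2}}\le1 .$$

**Proof.** For $K=\lfloor n^3\rho^2/4\rfloor$, the definition of $\rho$ gives $\tau(K)\ge\rho/2$. By duality and rearrangement, there is a finitely supported non-increasing sequence $a_j\ge0$ with $\|a\|_{\ell^{q/2}}\le1$ and $A:=\sum_ja_j\lambda_{K+j}\ge\rho/4$.

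Obtain $(u_j)$ from $(a_j\lambda_{K+j})$ by replacing its first $K+1$ terms with their average. Then $\sum_j u_j=A$ and $u_j\le A/(K+1)$. For $j>K+1$ we have $u_j\le a_j\lambda_j$. For $j\le K+1$ we have $u_j\le\bar a\lambda_j$, where $\bar a$ is the average of $a_1,\dots,a_{K+1}$.

Keep the positive terms. By convexity, $\|(u_j/\lambda_j)\|_{\ell^{q/2}}\le1$. Now set $t_j=\eta\rho u_j/A\le u_j$. Then $\sum_j t_j^2\le\eta^2\rho^2/(K+1)\le4\eta^2n^{-3}$. $\square$

Take first $S=0$ and a rank-one noise of variance $1$ or $1-c/\sqrt n$. The Kullback divergence between the two samples is $O(c^2)$, so (F1) gives $R_n(\{\Gamma\})\ge cn^{-1/2}$.

Next let $\xi_1,\dots,\xi_p$ be the standardized scores of $X$. Let $D=2n+6$, let $g\sim N(0,I_D)$ be independent of $X$, and draw a Haar rotation $O$ of $\mathbb R^{p+D}$. Under the first prior,
$$Y=O\big(\sqrt{t_1}\,\xi_1,\dots,\sqrt{t_p}\,\xi_p,\ g/\sqrt{2D}\big).$$
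Given $O$, this is a model of $\mathcal M(\{\Gamma\})$. The singular values of $S$ are $\sqrt{t_j/\lambda_j}$, and $\sigma^2_\varepsilon=1/2$. Under the second prior, replace the $\xi_j$ by independent copies. Then $S=0$ and $\sigma_\varepsilon^2=1/2+\eta\rho$.

After multiplication by $2D$, the Gram matrices of the responses under the two priors are
$$W+2D\sum_jt_jz_jz_j'\qquad\text{and}\qquad W+2D\sum_jt_j\tilde z_j\tilde z_j' .$$
Here $z_j=(\xi_{ij})_{i\le n}$, the $\tilde z_j$ are independent copies, and $W\sim\mathcal W_n(D)$ is independent of these vectors and of the design. Condition on the design and on the $\tilde z_j$. Since $\mathbb E\|z_jz_j'-I\|_2^2=n(n+1)$, fact (F2) and Lemma 5.2 give
$$\mathrm{TV}\le\frac D{\sqrt n}\,\mathbb E\Big\|\sum_jt_j(z_jz_j'-\tilde z_j\tilde z_j')\Big\|_2\le D\Big(2(n+1)\sum_jt_j^2\Big)^{1/2}\le C\eta .$$
For a small absolute $\eta$, (F1) yields $R_n(\{\Gamma\})\ge\eta\rho/20$. $\square$

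### 5.4. Proof of Theorem 3.2: upper bound

**Lemma 5.4.** *Given $X_1,\dots,X_k$ and $\mathbf F$, the pairs $(X_a^\circ,Y^\circ_a)$ are i.i.d. from the Gaussian model (1), with the same $S$ and $\Gamma_\varepsilon$, and with a regressor covariance $\Gamma^\circ\preceq\Gamma$. For a suitable $C_0=C_0(\beta)\ge1$, we have $\|\Gamma^\circ\|_\infty\le\Lambda$ with probability at least $1-2e^{-k/200}$.*

**Proof.** Fix $X_1,\dots,X_k$, and let $P$ be the projection onto their span. By Gaussian conditioning, each $X_i$ with $i>k$ is a common linear function of its row of $\mathbf F$, plus an independent Gaussian residual. Call the residual covariance $\Gamma^\circ$. The orthonormal vectors $c^a$ cancel the linear parts, which proves the first claim. Conditional expectation is the best predictor, so $\Gamma^\circ\preceq\Gamma$ and $\Gamma^\circ\preceq(I-P)\Gamma(I-P)$.

We bound the last operator by the range-finder argument of [12]. Let $h=\lfloor k/2\rfloor$. The operator with columns $X_1,\dots,X_k$ can be written as $B\Omega+G$. Here $B$ has columns $\sqrt{\lambda_j}v_j$ for $j\le h$, the matrix $\Omega$ is $h\times k$ standard Gaussian, and $G$ has columns $(I-\Pi_h)X_l$. From $(I-P)(B\Omega+G)=0$ we get $(I-P)B=-(I-P)G\Omega^+$. Hence
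$$\|\Gamma^\circ\|_\infty\le\lambda_{h+1}+\|G\|_\infty^2/s_{\min}(\Omega)^2 .$$
By Gordon's inequalities and Gaussian concentration [12, Section 10; 17], each of the bounds
$$s_{\min}(\Omega)\ge\sqrt k-\sqrt h-t,\qquad\|G\|_\infty\le\Big(\sum_{j>h}\lambda_j\Big)^{1/2}+\sqrt{\lambda_{h+1}}(\sqrt k+t)$$
fails with probability at most $e^{-t^2/2}$. Take $t=\sqrt k/10$ and use (3). $\square$

We now work conditionally, on the event $\|\Gamma^\circ\|_\infty\le\Lambda$. The $j$th eigenvalue of $\Gamma^\circ$ is at most $\min(\lambda_j,\Lambda)$, so (3) gives $\operatorname{tr}\Gamma^\circ/\Lambda\le d:=2n$.

**Lemma 5.5.** *If $l+1\le n/4$, the standard deviation of $U_l$ is at most $9^{l+1}/\sqrt n$.*

**Proof.** Represent $(X_i^\circ,Y_i^\circ)$ as a linear image of a standard Gaussian sequence $\zeta_i$. Then
$$\langle X_i^\circ,X_j^\circ\rangle/\Lambda=\zeta_i'M_X\zeta_j,\qquad\langle Y^\circ_i,Y^\circ_j\rangle=\zeta_i'M_Y\zeta_j,$$
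where $M_X$ and $M_Y$ are positive, $\|M_X\|_\infty\le1$, $\operatorname{tr}M_X\le d$ and $\operatorname{tr}M_Y\le2$. By truncation and convergence in $L^2$, we may assume that $\zeta_i$ has finite dimension.

The kernel of $U_l$ is $\operatorname{tr}(\zeta_{i_0}\zeta_{i_0}'M_X\cdots\zeta_{i_l}\zeta_{i_l}'M_Y)$. Substitute $\zeta_i\zeta_i'=I+E_i$ and expand. The term containing no $E_i$ is $\mathbb EU_l$. Each set of $h\ge1$ positions contributes
$$V=\frac1{(m)_h}\sum_{i_1,\dots,i_h\text{ distinct}}\operatorname{tr}(E_{i_1}N_1\cdots E_{i_h}N_h),$$
where $(m)_h=m!/(m-h)!$. The $N_u$ are nonempty products of $M_X$ and $M_Y$, with exactly one factor $M_Y$ in total. Since the $E_i$ are independent and centered,
$$\mathbb EV^2=\frac1{(m)_h}\sum_{\pi}\mathbb E\big[\operatorname{tr}(E_1N_1\cdots E_hN_h)\operatorname{tr}(E_{\pi(1)}N_1\cdots E_{\pi(h)}N_h)\big],$$
where $\pi$ runs over the permutations of $\{1,\dots,h\}$.

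Each trace has $2h$ index slots. The factors $E$ pair these slots by a matching $\mu_0$, and the factors $N$ by a matching $\mu_1$. The union $\mu_0\cup\mu_1$ is a single cycle. Because $\mathbb E[E_{ab}E_{a'b'}]=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}$, the sum over $\pi$ becomes a sum over the permutations $\gamma$ of the slots that preserve $\mu_0$.

Let $\ell(\mu)$ be the number of cycles of $\mu_1\cup\mu$. The term indexed by $\gamma$ is a product of $\ell(\gamma\mu_1)$ traces of nonempty words in $M_X$ and $M_Y$. A trace without $M_Y$ has modulus at most $d$. The one or two traces containing $M_Y$ contribute at most $4$ together. The term is thus at most $4d^{\ell(\gamma\mu_1)-1}$.

A permutation preserving both $\mu_0$ and $\mu_1$ is determined by the image of one slot. Hence each matching equals $\gamma\mu_1$ for at most $2h$ values of $\gamma$. Finally, Wick's formula for $\mathbb E(\chi^2_d)^h$ shows that the sum of $d^{\ell(\mu)}$ over all matchings $\mu$ is $d(d+2)\cdots(d+2h-2)$. Therefore
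$$\mathbb EV^2\le\frac{8h(d+2h)^{h-1}}{(m)_h}\le\frac{8h(5n/2)^{h-1}}{(n/4)^h}\le\frac{64^h}n .$$
Summing $8^h/\sqrt n$ over all sets of positions proves the lemma. $\square$

We have $\mathbb EU_0=\sigma_\varepsilon^2+\operatorname{tr}(S\Gamma^\circ S')$, and $\mathbb EU_l=\operatorname{tr}(S\Gamma^\circ(\Gamma^\circ/\Lambda)^lS')$ for $l\ge1$. The bias of $\sum_l\alpha_lU_l$ is therefore $\operatorname{tr}(SAS')$, where $A=\Gamma^\circ\phi_L(\Gamma^\circ/\Lambda)$.

Put $\delta=\Lambda/L^2$. By (7), the eigenvalues of $A$ are nonnegative and bounded by the numbers $\min(\lambda_j,\delta)$. By (2) and (3), the bias is at most $2\delta^{s/(1+\beta)}$. Truncation to $[0,1]$ does not increase the error, and it bounds the error by $1$ on the exceptional event. Using (7) and Lemma 5.5,
$$\mathbb E|\bar\sigma^2_L-\sigma_\varepsilon^2|\le Cn^{-s}L^{-2s/(1+\beta)}+54^Ln^{-1/2}+2e^{-k/200}.$$
If $s\ge1/2$, then $L=1$ and the bound is $O(n^{-1/2})$. If $s<1/2$, then $L\asymp\log n$. The second term is then $O(n^{-1/4-s/2})$, which is negligible beside the first. $\square$

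### 5.5. Proof of Theorem 3.2: lower bound

The term $n^{-1/2}$ follows from Theorem 3.1. For the other term we use moment matching, as in [11] and [9].

**Lemma 5.6.** *For each $L\ge1$ there are probability measures $\pi_0,\pi_1$ on $\{0\}\cup[(3L)^{-2},1]$ that have the same moments up to order $L$ and satisfy*
$$\pi_0(\{0\})\ge c_1,\qquad\pi_1(\{0\})=0,\qquad\int x\,d\pi_i\le30L^{-2},$$
*where $c_1>0$ is absolute.*

**Proof.** For $0\le j<6L$, put $x_j=\sin^2(\pi j/(6L))$ and $w_j=\phi_L(x_j)^2$. For $0\le e\le L$, the quantity $w_jx_j^e$ is a trigonometric polynomial of degree less than $3L$ in $2\pi j/(6L)$. Hence $\sum_j(-1)^jw_jx_j^e=0$.

The measures $\sum_{j\text{ even}}w_j\delta_{x_j}$ and $\sum_{j\text{ odd}}w_j\delta_{x_j}$ thus have the same moments up to order $L$, and the same mass $Z\ge w_0=1$. Divide them by $Z$ to obtain $\pi_0$ and $\pi_1$.

For $j\ne0$ and $j^*=\min(j,6L-j)$, we have $x_j\ge(j^*/(3L))^2$. By (7), $w_j\le81(j^*)^{-4}$ and $w_jx_j\le9(Lj^*)^{-2}$. Summing these inequalities bounds $Z$ and the means. $\square$

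**Lemma 5.7.** *Let $D=50n$ and $0\le y\le1/2$. Let $W,\tilde W\sim\mathcal W_n(D)$, $z\sim N(0,I_n)$ and $x\sim\pi_i$ be independent. Let $\nu_i$ be the law of $(W+xzz',\tilde W+yzz')$. Then $\mathrm{TV}(\nu_0,\nu_1)\le C(2^{-L}+e^{-n/2})$, with $C$ absolute.*

**Proof.** Fix $0<\epsilon<1/2$ and put
$$M(\omega)=\begin{pmatrix}\omega^2&\omega\sqrt y\\ \omega\sqrt y&y\end{pmatrix}-(1-\epsilon)I_2 .$$
Its operator norm is less than $1$ for $\omega\in[0,1]$, and at most $6$ for complex $\omega$ with $|\omega|\le2$.

Let $u,w$ be independent uniform unit vectors of $\mathbb R^{D+1}$, and let $V$ be the matrix with columns $(u,0)$ and $(0,w)$. Given $V$ and $x\sim\pi_i$, draw $n$ independent vectors from $N(0,I+VM(\sqrt x)V')$. As $\epsilon\to0$, the pair of Gram matrices of their two halves converges in law to $\nu_i$. Total variation is lower semicontinuous, so it suffices to bound the distance between these two samples uniformly in $\epsilon$.

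Let $f_x$ be the density of the sample given $x$, relative to the standard Gaussian law. For symmetric matrices $A,\tilde A$ of norm less than $1$, the relative densities of $N(0,I+A)$ and $N(0,I+\tilde A)$ have inner product $\det(I-A\tilde A)^{-1/2}$. Consequently,
$$\langle f_x,f_{\tilde x}\rangle=\mathbb EF(\sqrt x),\qquad F(\omega)=\det\big(I_2-M(\omega)RM(\sqrt{\tilde x})R\big)^{-n/2}.$$
Here $R=\operatorname{diag}(a,b)$, where $a,b$ are independent and distributed as one coordinate of $u$. With $\Delta=\pi_0-\pi_1$, Cauchy–Schwarz gives
$$4\,\mathrm{TV}^2\le\iint\mathbb EF(\sqrt x)\,d\Delta(x)\,d\Delta(\tilde x). \tag{9}$$
We split the expectation according to the event $\mathcal E=\{\max(a^2,b^2)\le1/12\}$.

For $\omega\in[0,1]$ we have $0<F(\omega)\le(1-\max(a^2,b^2))^{-n}$. The density of $a$ is at most $\sqrt D(1-a^2)^{D/2-1}$. Therefore
$$\mathbb E[F(\omega)1_{\mathcal E^c}]\le4\sqrt D\,(11/12)^{24n-1}\le Ce^{-n}.$$

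On $\mathcal E$ and for complex $|\omega|\le2$, the matrix $M(\omega)RM(\sqrt{\tilde x})R$ has norm at most $6\max(a^2,b^2)\le1/2$. So $F$ extends holomorphically, with $|F|\le e^{12n(a^2+b^2)}$. The even moments of $a$ are at most those of $N(0,1/(D+1))$. Thus $\Phi(\omega)=\mathbb E[F(\omega)1_{\mathcal E}]$ is holomorphic for $|\omega|<2$, and
$$|\Phi(\omega)|\le(1-24n/(D+1))^{-1}\le2.$$

The function $\Phi$ is even. Indeed, $M(-\omega)=JM(\omega)J$ for $J=\operatorname{diag}(1,-1)$, and replacing $R$ by $JR$ changes neither its law nor $\mathcal E$. By Cauchy's estimates, $\Phi(\sqrt x)=\sum_j\Phi_jx^j$ with $|\Phi_j|\le2\cdot4^{-j}$. The terms with $j\le L$ vanish when integrated against $\Delta$. The right side of (9) is therefore at most $C(4^{-L}+e^{-n})$. $\square$

To finish the proof, put $\gamma=1/(1+\beta)$, $c_0=1600^{-1-\beta}$, $D=50n$, and
$$L=\lceil3\log n\rceil,\qquad p=\lfloor nL^{2\gamma}\rfloor,\qquad\Lambda_0=c_0n^{-1-\beta},\qquad t=\frac{\Lambda_0\,p^{-2/q}}{9L^2}.$$
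Then $pt\asymp p^{-s}$, $pt\le c_0$, and $y:=2Dt\le1/2$.

Under prior $i$, draw $x_1,\dots,x_p$ independently from $\pi_i$, and draw independent Haar rotations $O,\tilde O$ of $\mathbb R^{p+D}$. Given these parameters, let
$$X=\sqrt{\Lambda_0}\,O\big(\sqrt{x_1}\xi_1,\dots,\sqrt{x_p}\xi_p,\ g\big),\qquad Y=\tilde O\big(\sqrt t\,\xi_1,\dots,\sqrt t\,\xi_p,\ \tilde g/\sqrt{2D}\big),$$
where $\xi\in\mathbb R^p$ and $g,\tilde g\in\mathbb R^D$ are independent standard Gaussian vectors.

The coordinate $\sqrt t\,\xi_j$ of $Y$ is signal if $x_j>0$, and noise if $x_j=0$. Thus $S$ has at most $p$ nonzero singular values, each at most $(9L^2t/\Lambda_0)^{1/2}=p^{-1/q}$. It follows that
$$\|S\|_q\le1,\qquad\sigma_\varepsilon^2=\tfrac12+t\,\#\{j:x_j=0\}\le1 .$$
Under prior 1, $\sigma^2_\varepsilon=1/2$. Under prior 0, $\sigma_\varepsilon^2\ge1/2+c_1pt/2$ with probability tending to one.

We next check that $\Gamma\in\mathcal G_\beta$. Under either prior, Jensen's inequality and Lemma 5.6 give
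$$\mathbb E\sum_j\lambda_j^\gamma\le c_0^\gamma n^{-1}\big(D+p(30L^{-2})^\gamma\big)\le80c_0^\gamma=1/20 .$$
So $\sum_j\lambda_j^\gamma\le1$ with probability at least $0.95$. On this event $\lambda_k\le k^{-1/\gamma}$, and hence $\sum_{j\ge k}\lambda_j\le k^{-(1-\gamma)/\gamma}=k^{-\beta}$ for every $k$.

Finally, up to fixed scale factors, the Gram matrices of the regressors and of the responses are
$$\Big(W+\sum_{j=1}^px_jz_jz_j',\ \ \tilde W+y\sum_{j=1}^pz_jz_j'\Big),$$
with independent $z_j\sim N(0,I_n)$. Change the law of the $x_j$ from $\pi_0$ to $\pi_1$ one index at a time. At each step, the other summands are independent of $(W,\tilde W,x_j,z_j)$, so adding them cannot increase total variation. By (F2) and Lemma 5.7, the two laws of the sample satisfy
$$\mathrm{TV}\le Cp(2^{-L}+e^{-n/2})\longrightarrow0.$$
For large $n$, (F1) now gives
$$R_n(\mathcal G_\beta)\ge cp^{-s}\ge cn^{-s}(\log n)^{-2s/(1+\beta)}.\qquad\square$$
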